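# The Optimal Rank of Forecast-Preserving Nonlinear Projections for Systems without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear projection captures transients when every state has nearly the same future as its image. Slow manifolds and inertial manifolds provide such projections, but their construction requires a spectral gap. We determine the rank needed when there is no gap. We consider systems $\dot x=-Ax+N(x)$, where $A$ has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and $N$ has Lipschitz constant $L$. We introduce a *staggered projection* of rank $r$, whose encoder reads the $j$th mode after a delay proportional to $\lambda_{r+1}-\lambda_j$. For any spectrum, the trajectories of a state and its projection come within $\exp(-(1-o(1))\lambda_{r+1}^2/L^2)$ of each other. Forecasts are therefore preserved up to time $T$ with $\lambda_r\approx L\sqrt{(L-\lambda_1)T}$, whereas linear encoders can require $\lambda_r\ge e^{cT}$. We prove that the square-root law is optimal in the worst case among all continuous autoencoders. The constant is also optimal when the gaps tend to zero and $\lambda_1=\lambda_2$. The obstruction is topological, and it occurs in a system whose forecasts are determined by a bounded number of features. For the two-dimensional Navier–Stokes equations, the staggered projection reaches horizon $T$ with rank $O(T)$.

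> **A reduced-order model begins by replacing the true state with a state on a low-dimensional manifold. If the replacement is chosen poorly, instabilities amplify the difference and the forecast is lost. The right choice is known when slow and fast variables are well separated. We give a rule that needs no separation: two states are identified when their modes agree at staggered times, with slower modes compared later. We also prove that, in the worst case, no other rule allows the model dimension to grow more slowly with the forecast horizon.**

## I. Introduction

Nonlinear model reduction often starts with the choice of a curved manifold. States are then projected onto it orthogonally [1] or by a linear encoder [2]. Otto, Macchio, and Rowley [3] showed that the fibers of the projection deserve equal attention. They learn an idempotent autoencoder $P$ with the aim that the full system should produce similar forecasts from $x$ and from $P(x)$. Their gradient-aligned projection loss is a linearization of this requirement, extending an earlier linear method [4]. The rank of $P$ is left as a design parameter. We ask *how large the rank must be for a forecast-preserving projection to exist.*

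The answer is classical when there is a spectral gap. One projects along the stable fibers of a normally hyperbolic manifold, as described by Fenichel [5] and Roberts [6]. For parabolic equations, the corresponding result is exponential tracking by an inertial manifold [7]. A gap larger than twice the Lipschitz constant suffices [8]. Without one, inertial manifolds can fail to exist, as shown by Eden, Kalantarov, and Zelik [9] and by Kostianko and Zelik [10]. The gap condition is unavailable for many equations, including the two-dimensional Navier–Stokes equations. See [11] for a survey.

Less is known without a gap. The Grönwall estimate for modal truncation guarantees a horizon of order $\log\lambda_{r+1}$. Debussche and Temam constructed approximate inertial manifolds of exponential order [12]. They also studied a boundary value problem in which fast modes are prescribed at one time and slow modes a short time later [13]. For a Lipschitz nonlinearity, the contraction argument limits this delay to order $1/L$. This gives an error $e^{-c\lambda_{r+1}}$ and a horizon of order $\lambda_{r+1}$. Determining modes [14] need no gap, but they require continuing observations and do not define a projection of the initial state.

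Our first contribution is to give each mode its own delay. The resulting boundary value problem is a contraction for every spectrum, even though the delays grow in proportion to $\lambda_{r+1}$. The error improves to $e^{-c\lambda_{r+1}^2}$ and the horizon to order $\lambda_{r+1}^2$. The proof uses a weight with a quadratic exponent in the Lyapunov–Perron method. Such weights are related to logarithmic convexity [15] and to weighted estimates in control theory [16]. We are not aware of their earlier use to construct projection fibers.

Our second contribution is a matching lower bound. Known topological limitations of autoencoders [17] come from the shape of the data manifold. Here the data fill a ball, and the obstruction comes from requiring the decoder to return a state with the correct future. We construct a pair of scalar outputs that no dimension-reducing projection can preserve, and we make a single autonomous system reveal these outputs at late times. The system transports a signal through the spectrum, an idea taken from the counterexamples to Floquet theory in [9, 10].

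Section II formulates the problem. Section III introduces the staggered projection, and Section IV establishes its optimality. Section V treats the Navier–Stokes equations. Detailed proofs are given in the appendices.

## II. Forecast-preserving projections

Let $H$ be a real Hilbert space with unit ball $B$. Let $A$ be self-adjoint, with an orthonormal eigenbasis $\varphi_j$ and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. The full-order model is
$$
\dot x=-Ax+N(x),\qquad \|N(x)-N(y)\|\le L\|x-y\|. \tag{1}
$$
Its solution operators $S_t$ satisfy
$$
\|S_tx-S_ty\|\le e^{(L-\lambda_1)t}\|x-y\|. \tag{2}
$$
We write $x_j=\langle x,\varphi_j\rangle$. The orthogonal projection onto the first $r$ modes is $\Pi_r$, and $Q_r=I-\Pi_r$.

Following [3], a *projection of rank $r$* is a map $P=\psi_d\circ\psi_e$, where $\psi_e:H\to\mathbb R^r$ and $\psi_d:\mathbb R^r\to H$ satisfy $\psi_e\circ\psi_d=\mathrm{Id}$. We require these maps only to be continuous. For a fixed tolerance $\varepsilon>0$, let $r(T)$ be the least rank for which
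$$
\|S_tx-S_tP(x)\|\le\varepsilon\qquad\text{for all }x\in B,\quad 1\le t\le T. \tag{3}
$$
The window starts at a positive time because an infinite-dimensional ball cannot be reconstructed accurately at $t=0$.

Condition (3) is necessary for a projection-based reduced-order model to have error at most $\varepsilon/2$ on this window for initial states in $B\cup P(B)$. Indeed, such a model makes the same prediction from $x$ as from $P(x)$.

The following example shows that curving the manifold alone is not enough.

**Example 1 (Flat fibers).** Let $0<\mu<L-\lambda_1$, put $\delta=L-\lambda_1-\mu$, and take
$$
N(x)=\big((\lambda_1+\mu)x_1+\delta\|Q_1x\|\big)\varphi_1 .
$$
Any linear encoder into $\mathbb R^r$ annihilates a unit vector $x\in\operatorname{span}(\varphi_2,\dots,\varphi_{r+2})$. Then $P(x)=P(0)$ for every decoder. Since $S_T0=0$, condition (3) implies
$$
2\varepsilon\ge (S_Tx)_1\ge\delta\int_0^Te^{\mu(T-t)}e^{-\lambda_{r+2}t}\,dt\ge\frac{\delta(e^{\mu T}-1)}{\mu+\lambda_{r+2}} .
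$$
Thus $\lambda_{r+2}$ must grow exponentially with $T$, whether the flat fibers are orthogonal or oblique.

## III. The staggered projection

### A. Encoder and decoder

Fix a rank $r$ and a parameter $\beta>L^2/2$. We define
$$
\boxed{\ \psi_e(x)=\big(\langle S_{t_j}x,\varphi_j\rangle\big)_{j=1}^r,\qquad t_j=\frac{\lambda_{r+1}-\lambda_j}{\beta}.\ } \tag{4}
$$
One can picture a threshold that descends through the spectrum at speed $\beta$. Each mode is recorded as the threshold passes it. The next theorem shows that these records are global coordinates on the span of the first $r$ modes.

**Theorem 1 (Staggered projection).** *Let $q=L/\sqrt{2\beta}<1$. The map $h(x)=(\psi_e(x),Q_rx)$ is a bi-Lipschitz homeomorphism from $H$ onto $\mathbb R^r\times Q_rH$. Hence $\psi_d(z)=h^{-1}(z,0)$ defines a projection $P$ of rank $r$ with range $\Pi_rH$. Any two states in the same fiber satisfy*
$$
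\boxed{\ \|S_tx-S_ty\|\le\frac{1+q}{1-q}\,e^{-\lambda_{r+1}t+\beta t^2/2}\,\|Q_r(x-y)\|,\qquad t\ge0.\ } \tag{5}
$$
*If the maps $S_t$ are $C^k$ with $k\ge1$, then so are $\psi_e$ and $\psi_d$.*

*Proof.* After multiplication by $e^{\lambda_{r+1}t-\beta t^2/2}$, each mode is damped in both time directions away from its recording time. This makes the boundary value problem a contraction with ratio $q$. The details are in Appendix A. ∎

**Remark 1.** The manifold is flat, so all of the nonlinearity is in the fibers. At $t=0$, estimate (5) bounds their obliqueness independently of $r$. The theorem holds with the same constants for finite-dimensional discretizations, and its proof gives a convergent iteration for evaluating the decoder.

### B. Forecast horizon

The exponent in (5) reaches its minimum $-\lambda_{r+1}^2/(2\beta)$ at time $\lambda_{r+1}/\beta$. Subsequent error growth starts from this very small value.

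**Corollary 1.** *If $L>\lambda_1$, then every system (1) and every $\varepsilon>0$ satisfy*
$$
\limsup_{T\to\infty}\frac{\lambda_{r(T)}}{\sqrt T}\le L\sqrt{L-\lambda_1}. \tag{6}
$$

*Proof.* Put $\Lambda=\lambda_{r+1}$ and $C_q=(1+q)/(1-q)$. For $x\in B$ and $1\le t\le\Lambda/\beta$, estimate (5) bounds the error by $C_qe^{-\Lambda/2}$. At later times, (2) bounds it by
$$
C_q\exp\big(-\Lambda^2/(2\beta)+(L-\lambda_1)t\big).
$$
For large $T$, condition (3) therefore holds whenever
$$
\lambda_{r+1}^2\ge2\beta\big((L-\lambda_1)T+\log(C_q/\varepsilon)\big).
$$
For the least such $r$, the number $\lambda_r^2$ is below the right-hand side. Let $T\to\infty$ and then $\beta\downarrow L^2/2$. ∎

## IV. Optimality

One might hope to improve (6) by curving the manifold as well as the fibers. We show that this is impossible in the worst case. The construction has two ingredients.

### A. Two outputs that no projection preserves

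A function of a few linear features is unchanged by a linear projection of the same rank. The nonlinear analogue fails already for two features. We identify $\mathbb R^2$ with $\mathbb C$.

**Proposition 1.** *For each $n\ge2$ there are a compact set $E\subset\{\|\xi\|\le1/2\}\subset\mathbb R^n$ and a map $g:\mathbb R^n\to\mathbb R^2$ with the following properties.*

1. *We have $|g|\le2$ and $\operatorname{Lip}(g)\le Cn^4$, with $C$ absolute. The map $g$ is constant on $\{\|\xi\|>1/2\}$.*
2. *Let $r<n$, let $O\subset\mathbb R^r$ be open, and let $p$ be a composition of continuous maps $E\to O\to\mathbb R^n$. Then $|g(p(\xi))-g(\xi)|\ge1$ for some $\xi\in E$.*

*Proof.* The set $E$ is a thickened torus of dimension $n-1$. The map $g$ marks its generating loops by winding numbers, none of which divides another. Preserving $g$ forces $p$ to preserve every loop, and hence the top cohomology class. See Appendix B. ∎

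### B. Transport through the spectrum

It is not enough to feed $g$ directly into two unstable modes. A decoder could imitate the signal by adjusting the initial values of those modes. We therefore write the signal into two very fast directions, whose initial contents have already decayed. We then move these directions to the bottom of the spectrum.

For a curve $\ell(\sigma)$ of unit vectors, set
$$
\gamma=\langle A\ell,\ell\rangle,\qquad b=\ell'+(A-\gamma)\ell. \tag{7}
$$
If $\dot\sigma=-1$, then the feedback system $\dot x=-Ax+\langle b,x\rangle\ell$ satisfies
$$
\frac{d}{dt}\langle\ell,x\rangle=-\gamma\langle\ell,x\rangle.
$$
The coordinate $\langle\ell,x\rangle$ is thus insulated from the rest of the state, at a Lipschitz cost of $\|b\|$.

**Lemma 1.** *Suppose $L>\lambda_5$ and $\sup_j(\lambda_{j+1}-\lambda_j)<2L$. There are constants $\beta,C>0$ and smooth curves of unit vectors $\ell_1,\ell_2$, with associated quantities (7), such that:*

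1. *$\ell_i(\sigma)=\varphi_i$ for $\sigma\le0$.*
2. *For $\sigma\ge0$, both $\ell_i(\sigma)$ and $b_i(\sigma)$ involve only modes in a set $J_i(\sigma)\subset\{j\ne3,4:|\lambda_j-\beta\sigma|\le C\}$. The sets $J_1(\sigma)$ and $J_2(\sigma)$ are disjoint.*
3. *The curves $\ell_i$ and $b_i$ are Lipschitz, and $\sup_\sigma\|b_i(\sigma)\|<L$.*

*If also $\lambda_{j+1}-\lambda_j\to0$, then any $\beta\in(0,L^2/2)$ can be used.*

*Proof.* In general we rotate slowly from one mode to the next. For a dense spectrum we use a moving Gaussian packet. See Appendix B. ∎

The critical speed $L^2/2$ is the same as in Theorem 1.

### C. The lower bound

**Theorem 2 (Optimal rank).** *Suppose that*
$$
L>\lambda_5,\qquad \sup_j(\lambda_{j+1}-\lambda_j)<2L,\qquad \log j=O(\lambda_j).
$$
*There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some system (1) with bounded $N$ has both of the following properties.*

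1. *Forecast-preserving projections require*
$$
\liminf_{T\to\infty}\frac{\lambda_{r(T)}}{\sqrt T}\ge c. \tag{8}
$$
2. *There is an integer $k$, independent of $T$, such that two states in $B$ with the same features $(\Pi_kx,\Pi_2S_Tx)\in\mathbb R^{k+2}$ stay within $\varepsilon$ of each other for $1\le t\le T$.*

*If also $\lambda_{j+1}-\lambda_j\to0$, then $c$ can be any positive number less than $L\sqrt{L-\lambda_2}$.*

*Proof.* The system evaluates the map of Proposition 1 on nearly all modes below a level $\Lambda$. It transports the result using Lemma 1, which attenuates it by about $e^{-\Lambda^2/(2\beta)}$. An instability then makes it visible at a time of order $\Lambda^2$. Appendix C gives one autonomous nonlinearity that does this at all large levels. ∎

For example, if $\lambda_j=j^{2/d}$ with $d\ge2$ and $L>\lambda_5$, the worst-case rank has order $T^{d/4}$. When the gaps tend to zero and $\lambda_1=\lambda_2$, the constant in (6) is optimal.

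**Remark 2.** The lower bound never uses $\psi_e\circ\psi_d=\mathrm{Id}$, so it applies to every continuous autoencoder. Part 2 shows that a bounded number of features contains all the information needed for the forecast. The growing rank is the cost of converting such information continuously into a state with the same future.

## V. Case study of two-dimensional incompressible flow

The convective term in a fluid flow loses a derivative. This can be accommodated by letting $\beta$ grow with the rank.

**Proposition 2.** *Replace the Lipschitz condition in (1) by*
$$
\|A^{-1/2}(N(x)-N(y))\|\le L\|x-y\|.
$$
*If $\Lambda=\lambda_{r+1}\ge8L^2$ and $\beta=4L^2\Lambda$, then (4) again defines a projection onto $\Pi_rH$. States in the same fiber satisfy*
$$
\|S_tx-S_ty\|\le3e^{-\Lambda(t-2L^2t^2)}\|Q_r(x-y)\|. \tag{9}
$$

*Proof.* See Appendix A. ∎

Consider the Navier–Stokes equations in a smooth bounded planar domain, with no-slip boundary conditions, viscosity $\nu$, and a steady force in $L^2$. Here $H$ is the space of divergence-free velocity fields with the $L^2$ norm, and $A$ is $\nu$ times the Stokes operator. We use two standard facts [18]. First, $\lambda_j\asymp j$. Second, solutions starting in a bounded subset of $D(A)$ remain bounded in $D(A)$, and hence in $L^\infty$, uniformly for $t\ge0$.

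**Corollary 2.** *For each $R>0$ there are $c,C>0$ such that, for every sufficiently large $r$, a projection $P$ onto the first $r$ Stokes modes satisfies*
$$
\|S_tx-S_tP(x)\|\le\frac Cr\,e^{-cr\min(t,1)}\qquad\text{for }\|Ax\|\le R,\quad 0\le t\le cr .
$$

*Proof.* Let $M$ bound the $L^\infty$ norms of all solutions with $\|Ax(0)\|\le4R$. In the term $\operatorname{div}(x\otimes x)$, replace the velocity pointwise by its nearest point in the disk of radius $M$. The modified equation satisfies Proposition 2 with $L=2M/\sqrt\nu$. Let $P$ be its staggered projection.

If $\|Ax\|\le R$, then $\|Q_rx\|\le R/\Lambda$. Estimate (9) at $t=0$ gives
$$
\|AP(x)\|\le R+\Lambda\|x-P(x)\|\le4R.
$$
The modification is therefore inactive along the trajectories of both $x$ and $P(x)$.

For $t\le1/(4L^2)$, the exponent in (9) is at most $-\Lambda t/2$. Afterward we use the energy inequality for the difference $w$,
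$$
\tfrac12\tfrac{d}{dt}\|w\|^2\le-\|A^{1/2}w\|^2+L\|w\|\|A^{1/2}w\|\le\tfrac14L^2\|w\|^2 .
$$
It bounds the error by $(3R/\Lambda)e^{-\Lambda/(16L^2)}$ until time $\Lambda/(4L^4)$. Finally, $\Lambda\asymp r$. ∎

On the same class of initial states, the standard estimate for orthogonal truncation guarantees only a horizon of order $\log r$.

## VI. Conclusion

Forecast-preserving fibers exist without any separation of time scales. Recording the modes at staggered times gives a projection that is accurate up to a horizon of order $\lambda_r^2$. No continuous autoencoder improves this order in the worst case, while flat fibers can be limited to order $\log\lambda_r$.

The upper bounds concern the replacement of an initial state by its projection. They do not close the dynamics on the range of $P$, which need not be invariant. The lower bound concerns uniform error and uses a nonlocal Lipschitz nonlinearity. We have not determined whether analytic nonlinearities permit smaller ranks, whether Corollary 2 is optimal, or what the exact constant is when $\lambda_1<\lambda_2$.

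The features (4) can be extracted from forward simulations without an adjoint solver. It would be interesting to use them as training targets for a constrained autoencoder.

## Appendix A: Proofs for the staggered projection

Throughout this appendix, $\|\cdot\|_2$ is the $L^2$ norm on an interval $[0,\tau]$.

**Lemma 2.** *Let $c\in\mathbb R$ and $t_*=\max(c,0)\le\tau$. The solution of*
$$
\dot u+\beta(t-c)u=f,\qquad u(t_*)=0,
$$
*satisfies $\|u\|_2\le(2\beta)^{-1/2}\|f\|_2$ and $\sup|u|\le\beta^{-1/4}\|f\|_2$.*

*Proof.* On either side of $t_*$, use the variable $s=|t-t_*|$. Variation of constants gives
$$
|u(s)|\le\int_0^se^{-\beta(s^2-\sigma^2)/2}|f(\sigma)|\,d\sigma. \tag{A1}
$$
When $c<0$ there is extra damping, which we have discarded. By Cauchy–Schwarz,
$$
|u(s)|^2\le se^{-\beta s^2}\int_0^se^{\beta\sigma^2}|f(\sigma)|^2\,d\sigma .
$$
Integrate in $s$, use $\int_\sigma^\infty se^{-\beta s^2}ds=e^{-\beta\sigma^2}/(2\beta)$, and add the two sides. This proves the first bound.

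Since $s^2-\sigma^2\ge(s-\sigma)^2$, the square of the kernel in (A1) has integral at most $\frac12\sqrt{\pi/\beta}\le\beta^{-1/2}$. This proves the second bound. ∎

*Proof of Theorem 1.* Put $\Lambda=\lambda_{r+1}$ and $c_j=(\Lambda-\lambda_j)/\beta$. Set $t_j=0$ for $j>r$, so that $t_j=\max(c_j,0)$ for all $j$. Fix any $\tau>t_1$, and let $\phi(t)=\Lambda t-\beta t^2/2$. In the variable $u=e^\phi x$, equation (1) becomes
$$
\dot u_j+\beta(t-c_j)u_j=f(u)_j,\qquad f(u)=e^\phi N(e^{-\phi}u).
$$
The map $f$ is $L$-Lipschitz on $L^2(0,\tau;H)$.

Prescribing $h(x(0))$ amounts to prescribing a square-summable sequence $\xi_j=x_j(t_j)$. Let $K$ apply the solution operator of Lemma 2 to each mode. The boundary value problem is equivalent to
$$
u=u^0+Kf(u),\qquad u^0_j(t)=e^{\phi(t)-\lambda_j(t-t_j)}\xi_j. \tag{A2}
$$
Summing the squared bounds of Lemma 2 over the modes gives
$$
\|Kf\|_2\le(2\beta)^{-1/2}\|f\|_2,\qquad \sup_t\|Kf(t)\|\le\beta^{-1/4}\|f\|_2. \tag{A3}
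$$
Thus (A2) is a contraction with ratio $q$. Its unique fixed point is a mild solution with the prescribed data, so $h$ is bijective. By (A3), the initial value is Lipschitz in $\xi$. By (2), $h$ is also Lipschitz.

Now suppose $\psi_e(x)=\psi_e(y)$, and let $w=e^\phi(S_tx-S_ty)$. Subtracting the two versions of (A2) gives $w=w^0+K\tilde f$ with $\|\tilde f\|_2\le L\|w\|_2$. Only modes $j>r$ contribute to $w^0$. With $D=\|Q_r(x-y)\|$, we therefore have
$$
\|w^0(t)\|\le e^{-\beta t^2/2}D,\qquad \|w^0\|_2\le\beta^{-1/4}D.
$$
The first bound in (A3) yields $\|w\|_2\le\beta^{-1/4}D/(1-q)$. The second then yields
$$
\|w(t)\|\le\Big(1+\frac{\sqrt2\,q}{1-q}\Big)D\le\frac{1+q}{1-q}D.
$$
Since $\tau$ can be arbitrarily large, (5) follows.

If the maps $S_t$ are $C^k$, then so is $h$. Its derivative is injective because $h$ is bi-Lipschitz. It is also a finite-rank perturbation of the isomorphism $x\mapsto(\Pi_rx,Q_rx)$, and is therefore invertible. The inverse function theorem completes the proof. ∎

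*Proof of Proposition 2.* Repeat the argument with $A^{-1/2}f$ in place of $f$ and $KA^{1/2}$ in place of $K$.

For a mode with $\lambda_j\le2\Lambda$, Lemma 2 bounds the two operator norms in (A3) by
$$
\sqrt{\Lambda/\beta}=\frac1{2L}\qquad\text{and}\qquad\sqrt{2\Lambda}\,\beta^{-1/4}.
$$
The second number is at least $1$.

For a mode with $\lambda_j>2\Lambda$, the kernel of $K$ is at most $e^{-\lambda_j(t-s)/2}$ for $s\le t$. The two norms are then at most $2\lambda_j^{-1/2}\le1/(2L)$ and $1$.

The contraction ratio is therefore at most $1/2$. The constant in the pointwise estimate is at most $1+2L\sqrt{2\Lambda/\beta}=1+\sqrt2<3$. ∎

## Appendix B: The two ingredients of the lower bound

*Proof of Proposition 1.* We first construct a torus by repeated doubling, in the spirit of the embedded tori in [19].

Take a full binary tree with $n$ leaves and depth at most $\lceil\log_2n\rceil$, the root having depth zero. Given $\xi\in\mathbb R^n$, assign its coordinates to the leaves. An internal node of depth $k$ whose children have values $a,b$ receives the value
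$$
\sqrt{a^2+b^2}-2\cdot3^k.
$$
By induction, each value is a $1$-Lipschitz function of the coordinates below that node. Let $v(\xi)$ be the value at the root.

On $U=\{|v|\le1\}$, induction from the root shows that values at depth $k$ have magnitude at most $3^k$. At internal nodes of that depth, $3^k\le|a+ib|\le3^{k+1}$. The $n-1$ internal nodes thus define $1$-Lipschitz phases $u_j=(a+ib)/|a+ib|$ on $U$. The map
$$
(v,u):U\to[-1,1]\times\mathbb T^{n-1}
$$
is a homeomorphism, whose inverse reconstructs the values from the root downward. Moreover, $U$ lies in the ball of radius $3n^3$.

Let $E=\{|v|\le1/2\}$. For $1\le j\le n-1$, define
$$
d_j=\max\Big(|4nv-(2j-1)|,\ \max_{k\ne j}|u_k-1|\Big).
$$
The tubes $\{d_j<1\}$ are disjoint open subsets of $E$. Their cores $\Gamma_j=\{d_j=0\}$ are circles forming a basis of $H_1(E)$. Set
$$
g=\sum_{j=1}^{n-1}(1-d_j)_+\,u_j^{\,n+j}+2\min\big(1,(2|v|-1)_+\big),
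$$
where the sum is zero outside $U$. Then $\operatorname{Lip}(g)\le6n$. We have $|g|\le2$ everywhere, $|g|\le1$ on $E$, and $g=2$ where $|v|\ge1$.

Suppose that $|g\circ p-g|<1$ on $E$. Then $p(E)\subset\{|v|<1\}$. On $\Gamma_j$ we have $|g|=1$, so $g\circ p$ does not vanish there and has winding number $n+j$.

The set $\{g\ne0\}$ is the disjoint union of the open tubes and the open set $\{|v|>1/2\}$. On the last set, $g$ is real and positive. The connected set $p(\Gamma_j)$ must therefore lie in one tube, say the $i$th. It follows that
$$
n+j=(n+i)\deg(u_i\circ p|_{\Gamma_j}).
$$
No integer in $[n+1,2n-1]$ divides a different one. Hence $i=j$ and the degree is one. For $k\ne j$, the phase $u_k\circ p$ stays within distance one of $1$ on $\Gamma_j$, so its degree is zero.

Thus $u\circ p$ and $u$ induce the same map $H^1(\mathbb T^{n-1};\mathbb R)\to H^1(E;\mathbb R)$. The cohomology of the torus is generated by cup products of degree-one classes. The two maps therefore also agree on $H^{n-1}$, where they are nonzero. However, $u\circ p$ factors through an open subset of $\mathbb R^r$. Such a set has $H^{n-1}=0$ when $r\le n-1$, which is a contradiction.

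Shrinking $\mathbb R^n$ by the factor $6n^3$ gives the stated normalization. ∎

*Proof of Lemma 1.* Consider a rotation $\ell=\cos\vartheta\,\varphi_j+\sin\vartheta\,\varphi_k$, with $\vartheta$ increasing smoothly from $0$ to $\pi/2$ and constant near the endpoints. It satisfies
$$
\|b\|\le|\vartheta'|+\tfrac12|\lambda_k-\lambda_j|. \tag{B1}
$$

Choose $d>0$ with $d+\sup_j(\lambda_{j+1}-\lambda_j)<2L$. Starting from $\varphi_5$, rotate repeatedly to the first mode whose eigenvalue is at least $d$ larger than the current one. Give each rotation a duration equal to its jump in eigenvalue divided by $\beta$. For small $\beta$, estimate (B1) gives $\sup\|b\|<L$. The active eigenvalues stay within a bounded distance of $\beta\sigma$.

Now suppose that the gaps tend to zero, and fix $\beta<L^2/2$. The $L^2$-normalized Gaussian $\chi(y)\propto e^{-y^2/(2\beta)}$ satisfies
$$
\|y\chi-\beta\chi'\|_{L^2}=2\|y\chi\|_{L^2}=\sqrt{2\beta}<L.
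$$
Replace it by a nonnegative unit vector $\chi\in C_c^\infty(\mathbb R)$ for which $\|y\chi-\beta\chi'\|_{L^2}<L$ and $\|y\chi\|_{L^2}<L$.

Given a small mesh size $h$, choose for every large integer $k$ an eigenvector $e_k$ with eigenvalue in $[kh,(k+1)h)$. For large $\kappa$, let $\ell^\kappa$ be the normalization of $\sum_k\chi(kh-\kappa)e_k$. Convergence of Riemann sums gives
$$
\|s\,\partial_\kappa\ell^\kappa+(A-\kappa)\ell^\kappa\|\longrightarrow\|y\chi-s\chi'\|_{L^2}\qquad(h\to0),
$$
uniformly in admissible $\kappa$ and in $s\in[0,\beta]$. By convexity in $s$, the limit is uniformly below $L$. Since $\ell'\perp\ell$, the choice of $\gamma$ in (7) minimizes $\|b\|$. For small $h$, the packet can therefore move at any speed in $[0,\beta]$ with $\|b\|$ uniformly below $L$.

To start the packet, pass from $\varphi_5$ to a distant $e_k$ by finitely many slow rotations. Then move slowly along the great circle from $e_k$ to $\ell^{kh}$. If $\lambda$ is the eigenvalue of $e_k$, then along this arc
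$$
\|(A-\gamma)\ell\|\le\|(A-\lambda)\ell\|\le\|(A-\lambda)\ell^{kh}\|<L
$$
for small $h$. Finally, accelerate the packet smoothly to speed $\beta$.

In either case we have a curve starting at $\varphi_5$. Let $\ell_2$ rotate slowly from $\varphi_2$ to $\varphi_5$ and then follow this curve. Let $\ell_1$ do the same from $\varphi_1$ after a fixed delay. A sufficiently long delay makes their active modes disjoint. The curves have bounded first and second derivatives and occupy spectral windows of bounded width, so $\ell_i$ and $b_i$ are Lipschitz. ∎

## Appendix C: Proof of Theorem 2

**Step 1: Clock, transport, and amplifier.** Take the curves of Lemma 1, and define
$$
G(\sigma)w=\sum_{i=1}^2\langle b_i(\sigma),w\rangle\ell_i(\sigma),\qquad c_i(\sigma)=\exp\int_0^\sigma\gamma_i .
$$
The operator $G$ is Lipschitz in $\sigma$ and vanishes for $\sigma\le0$. Disjointness of the active modes gives $\|G\|=\max_i\|b_i\|$. Also,
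$$
\log c_i(\sigma)=\beta\sigma^2/2+O(\sigma). \tag{C1}
$$
Fix $0<\mu<L-\lambda_2$ and $0<\eta<(L-\lambda_3)/2$. Then
$$
L':=\max\big(\sup\|G\|,\ \lambda_2+\mu,\ \lambda_3+2\eta\big)<L.
$$

Write $a=x_3$, $\bar a=\min(1,\max(0,a))$, and $w=x-x_3\varphi_3-x_4\varphi_4$. For $a>0$, put $\sigma=\sigma(a)=(1/a-2)/\eta$. Let $R_\rho$ be the nearest-point map onto the ball of radius $\rho$. Define
$$
N_0(x)=(\lambda_3\bar a+\eta\bar a^2)\varphi_3+G(\sigma)R_{\delta\bar a^2}(w)+(2\bar a-1)_+(A+\mu)R_\rho(\Pi_2x),
$$
where the middle term is zero for $a\le0$.

The first term is $L'$-Lipschitz in $a$. For fixed $a$, at most one of the other terms is active, and it is $L'$-Lipschitz in $w$ and orthogonal to $\varphi_3$. Because $|\sigma'(a)|=1/(\eta a^2)$, these two terms are $C(\delta+\rho)$-Lipschitz in $a$. Hence
$$
\operatorname{Lip}(N_0)\le L'+C(\delta+\rho).
$$
Fix $\rho>0$ so that this is less than $L$ for all $\delta\le\rho$.

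While $0<a<1$, we have $\dot a=\eta a^2$ and $\dot\sigma=-1$. Thus $\sigma$ counts down to the moment when $a=1/2$. The clock then takes time $1/\eta$ to reach $a=1$, after which $a\ge1$. As long as $\|\Pi_2x\|\le\rho$, this passage multiplies $x_i$ by a fixed constant $k_i>0$ for $i=1,2$. Afterward both coordinates grow at rate $\mu$.

**Step 2: Writing the signal.** For a large integer $m$, set
$$
s=m^{2/3},\qquad\Lambda=\beta(m-2s),\qquad\alpha_m=\exp(\beta s^2-\beta m^2/2).
$$
Let $n=n_m$ be the largest integer with $\lambda_{n+4}\le\Lambda$. The spectral hypotheses give $\lambda_n\sim\beta m$ and $\log n=O(m)$. Take $E$ and $g=(g_1,g_2)$ from Proposition 1 in dimension $n$.

For $a,x_4>0$, define
$$
\theta=m-\sigma,\qquad\Theta=\sigma-\lambda_4^{-1}\log(2x_4).
$$
The fourth mode will be unforced, so $\Theta$ is conserved during the countdown.

Fix nonnegative Lipschitz functions $\zeta$ and $\omega$. The function $\zeta$ equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. The function $\omega$ is supported in $[0,1]$ and has integral one. Set
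$$
N_m(x)=\alpha_m\,\zeta(\Theta-m)\,\omega(\theta-s)\sum_{i=1}^2\frac{c_i(\sigma)}{k_i}\,g_i\Big((e^{\lambda_j\theta}x_j)_{j=5}^{n+4}\Big)\ell_i(\sigma),
$$
and extend it by zero.

On its support, $1/a=O(m)$ and $1/x_4=e^{O(s)}$. The argument of $g$ is $e^{\Lambda(s+1)}$-Lipschitz in the input modes. Its derivative in $\theta$ has norm at most $\Lambda$ wherever $g$ is not locally constant. By (C1),
$$
\operatorname{Lip}(N_m)\le\alpha_m\,e^{\beta(m-s)^2/2+\Lambda s+O(m)}=e^{-\beta s^2/2+O(m)}.
$$
Similarly, $\sup\|N_m\|\le e^{-\Lambda s}$ for large $m$. Both bounds are summable because $s^2=m^{4/3}$. For large $m_0$, the map
$$
N=N_0+\sum_{m\ge m_0}N_m
$$
is therefore bounded and $L$-Lipschitz.

**Step 3: Reading the signal.** Define $T_m$ by
$$
\alpha_me^{\mu(T_m-m-1/\eta)}=\rho/3.
$$
Then $T_m\sim\beta m^2/(2\mu)$. For a state $y$ with $y_3>0$, put
$$
\Delta=\sigma(y_3)-m,\qquad p_y=(e^{-\lambda_j\Delta}y_j)_{j=5}^{n+4}.
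$$
Suppose that $y_4>0$ and
$$
|\Delta|\le1,\qquad e^{\mu|\Delta|}\le\tfrac98,\qquad|\Theta(y)-m|\le\tfrac14,\qquad\|S_1y\|\le2+\sup\|N\|. \tag{C2}
$$
We claim that, uniformly over such states as $m\to\infty$,
$$
\Pi_2S_{T_m}y=\frac\rho3e^{-\mu\Delta}\big(g(p_y)+o(1)\big). \tag{C3}
$$

Along the trajectory $x(t)=S_ty$, we have $\sigma=m+\Delta-t$ and $\theta=t-\Delta$ during the countdown. Conservation of $\Theta$ shows that $N_m$ is the only writing term that acts, and that its factor $\zeta$ equals one.

For $t\le s+2$, the curves $\ell_i$ involve only eigenvalues above $\beta(m-s)-O(1)>\Lambda$. Modes $5,\dots,n+4$ therefore decay freely during this time. The argument of $g$ in $N_m$ is consequently the constant $p_y$.

Next we show that the cutoff in the transport term becomes inactive. That term equals $\vartheta Gw$ for some $\vartheta\in[0,1]$. Except in the last $O(1)$ time units of the countdown, $G$ involves only eigenvalues above $\lambda_1+L$. Hence
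$$
\langle(-A+\vartheta G)w,w\rangle\le-\lambda_1\|w\|^2 .
$$
The remaining time contributes a bounded factor. The writing term acts for one time unit near $t=s$ and has norm at most $e^{-\Lambda s}$. Therefore
$$
\|w(t)\|\le Ce^{-\lambda_1t},\qquad1\le t\le m+\Delta.
$$
Since $1/a=O(m)$, the cutoff is inactive from a time $t_0=O(\log m)$ until the countdown ends. For large $m$, writing begins after $t_0$.

On this interval, let $z_i=\langle\ell_i(\sigma),x\rangle/c_i(\sigma)$. Definition (7) gives the exact equation
$$
\dot z_i=\alpha_m\,\omega(\theta-s)\,g_i(p_y)/k_i .
$$
By (C1),
$$
|z_i(t_0)|\le e^{-\beta m^2/2+O(m\log m)}=o(\alpha_m).
$$
At the end of the countdown, $\ell_i=\varphi_i$ and $c_i=1$. Thus $x_i=\alpha_m(g_i(p_y)+o(1))/k_i$ at that time. The amplification described in Step 1 now gives (C3). Its cutoff remains inactive until $T_m$, because $\frac13\cdot\frac98\cdot2<1$.

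**Step 4: The rank bound.** Suppose that a projection of rank $r<n_m$ satisfies (3) with $T\ge T_m$. For $\xi\in E$, consider
$$
x=\frac{\varphi_3}{\eta m+2}+\frac{\varphi_4}2+\sum_{j=1}^n\xi_j\varphi_{j+4}\in B,\qquad y=P(x).
$$
The state $x$ satisfies (C2), with $\Delta=0$ and $p_x=\xi$.

We have $(S_mx)_3=1/2$, so $(S_my)_3$ is within $\varepsilon$ of $1/2$. The scalar clock equation then gives $y_3>0$ and $\Delta=\sigma((S_my)_3)=O(\varepsilon/\eta)$. Condition (3) at $t=1$ bounds $\|S_1y\|$ and gives $|y_4-1/2|\le\varepsilon e^{\lambda_4}$. Thus $y$ also satisfies (C2) if $\varepsilon$ is below a threshold independent of $m$, $m_0$, and $\delta$.

The map $\xi\mapsto p_y$ factors continuously through the open set $\{z\in\mathbb R^r:\psi_d(z)_3>0\}$. Proposition 1 supplies $\xi$ with $|g(p_y)-g(\xi)|\ge1$. Using (C3), $|g|\le2$, and $|e^{-\mu\Delta}-1|\le1/8$, we obtain
$$
\|S_{T_m}x-S_{T_m}y\|\ge\frac\rho3\Big(1-\frac14-o(1)\Big).
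$$
For $\varepsilon\le\rho/5$ and large $m$, this contradicts (3).

Hence $r(T)\ge n_m$ whenever $T\ge T_m$. Since $\lambda_{n_m}\sim\beta m$ and $T_m\sim\beta m^2/(2\mu)$, inequality (8) holds with $c=\sqrt{2\beta\mu}$. If the gaps tend to zero, we can take $2\beta$ arbitrarily close to $L^2$ and $\mu$ arbitrarily close to $L-\lambda_2$.

**Step 5: A bounded number of features suffices.** Decrease $\delta$ and increase $m_0$ so that the transport and writing terms together have norm at most $\lambda_1\varepsilon/4$. Choose $k\ge4$ with $e^{-\lambda_{k+1}}\le\varepsilon/4$.

Let $x,x'\in B$ satisfy $\Pi_kx=\Pi_kx'$ and $\Pi_2S_Tx=\Pi_2S_Tx'$. Their clocks coincide. For $t\ge1$, variation of constants gives
$$
\|Q_2(S_tx-S_tx')\|\le2e^{-\lambda_{k+1}}+\varepsilon/2\le\varepsilon.
$$
The same bound holds for the full difference while $a\le1/2$, since the amplifier is then off.

Once $a\ge1/2$, it remains so, and the transport and writing terms vanish. The first two coordinates of both trajectories then solve the same planar Lipschitz differential equation. They agree at time $T$, so they agree at every earlier time with $a\ge1/2$. This proves part 2. ∎
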